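\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}

\title{The Query Complexity of Exact Division with a Pair of Knives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents can always divide a two-layered cake exactly with a pair of knives, that is, by exchanging layers at most twice. We ask how many queries it takes to find such a division within error $\eps$. In Sanpui's model, which has short knives, long knives and a pair of knives, we show that the deterministic query complexity is $\Theta(\eps^{-2/3})$. On a single layer it is known to be $\Theta(\log(1/\eps))$. Our lower bound holds when all densities lie between $1/4$ and $3/4$, and randomized protocols need $\Omega(\eps^{-2/5})$ queries. The same bounds follow for consensus halving of an ordinary cake among three additive agents with three cuts. Finally, we show that $O(\log^4(1/\eps))$ queries suffice on two layers if the protocol may fix one knife anywhere and ask for the first stop of the other.
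\end{abstract}

\section{Introduction}\label{sec:intro}
Two students share a music room and a reading room for a day. At every moment each room is used by one of them. They want two timetables that both regard as equally good, and they do not want to change rooms often. This is an instance of multi-layered cake cutting, introduced by Hosseini et al.\ \cite{HIS}. Each room is a layer, and a division is \emph{feasible} if nobody holds two layers at the same time. It is \emph{exact} if every agent values every share equally.

Sanpui \cite{S} showed that two exchanges suffice for an exact division between two agents. For this purpose he introduced a query model called \emph{a pair of knives}, patterned on Austin's procedure for one layer \cite{Austin}. Austin's procedure can be simulated within error $\eps$ by $O(\log(1/\eps))$ queries \cite{BN}, so one may hope that the two-layered result can also be made efficient.

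We show that this is impossible in the model of \cite{S}. Moving a knife on two layers adds part of one layer to a share and removes part of the other. The value of the share can therefore rise and fall, and this is enough to hide the solution.

\subsection{Our results}
All of our two-layer results concern two additive agents and divisions with at most two exchanges. In Section~\ref{sec:lower}, we show that deterministic protocols need $\Omega(\eps^{-2/3})$ queries and randomized protocols need $\Omega(\eps^{-2/5})$, even with all six query types of \cite{S}. In Section~\ref{sec:upper}, we match the deterministic bound up to a constant factor, using only short knives and with no bound on the densities. In Section~\ref{sec:anchored}, we show that a small addition to the model, the \emph{anchored} cut query, lowers the complexity exponentially.

\begin{table}[htbp]
\caption{Queries needed for an $\eps$-exact division into two shares. The bounds are deterministic unless marked otherwise.}
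\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|l|l|l|}
\hline
Agents & Layers & Knives & Queries & Lower bound & Upper bound\\ \hline
2 & 1 & 2 & short & $\Omega(\log\frac1\eps)$ \cite{BN} & $O(\log\frac1\eps)$ \cite{BN}\\ \hline
2 & 2 & 2 & short, long, pair & $\Omega(\eps^{-2/3})$, Thm.~\ref{thm:lower} & $O(\eps^{-2/3})$, Thm.~\ref{thm:upper}\\ \hline
2 & 2 & 2 & same, randomized & $\Omega(\eps^{-2/5})$, Thm.~\ref{thm:lower} & $O(\eps^{-2/3})$, Thm.~\ref{thm:upper}\\ \hline
2 & 2 & 2 & short, anchored & -- & $O(\log^4\frac1\eps)$, Thm.~\ref{thm:anchored}\\ \hline
3 & 1 & 3 & short & $\Omega(\eps^{-2/3})$, Cor.~\ref{cor:three} & $O(1/\eps)$ \cite{BN}\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}
Hosseini et al.\ \cite{HIS} and Igarashi and Meunier \cite{IM} study envy-free and proportional multi-allocations. The existence result of \cite{S} can also be derived from the Hobby--Rice theorem \cite{HR}. For one layer, Br\^anzei and Nisan \cite{BN} prove the tight logarithmic bound above. Their discretization by quantiles gives $O(1/\eps)$ queries for any fixed number of agents, and it applies to two layers as well. Deligkas et al.\ \cite{DFH} prove a lower bound polynomial in $1/\eps$ for consensus halving among three agents with monotone valuations that need not be additive. We know of no earlier polynomial bound for three additive agents.

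The closest work is on finding a crossing of two plane curves, a problem posed by Adler et al.\ \cite{ADD}. Hollender, Maystre and Risse \cite{HMR} prove the first polynomial query lower bound for it. Their curves pass through fixed checkpoints and encode a hidden path by detours around each other. Mackenzie and Suzuki \cite{MS} adapt this routing to additive valuations and cut queries, and obtain $\Omega(\eps^{-1/3})$ for connected envy-free division among seven or more agents.

Our lower bound uses these ideas. In \cite{HMR} the checkpoints lie on a line and each time slot is as long as that line, so the reduction yields at most the square root of the length of the curves. Our new step is to fold the checkpoints into a square and to build bridges that keep every detour short. This gives the exponent $2/3$, which we prove optimal.

Our upper bounds bisect a region while preserving a boundary index, a standard method \cite{HPV,DQS}. What is new is how the index is made cheap to compute: by erasing loops in Section~\ref{sec:upper}, and by cutting along high rows and columns in Section~\ref{sec:anchored}.

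\section{Preliminaries}\label{sec:prelim}
There are two agents and two layers $L_1=L_2=[0,1]$. Agent $i$ has a non-negative integrable density $v_{il}$ on layer $l$, which defines a measure $V_{il}$. Her valuation $V_i$ adds over the layers, and the whole cake has value $1$.

\subsection{Fairness notion}
For $0\le x\le y\le1$, the piece $TLR(x,y)$ consists of $[0,x]\cup[y,1]$ in layer $1$ and $[x,y]$ in layer $2$. Its complement is $TRL(x,y)$, and we write $LR(x)=TLR(x,1)$. Up to the names of the shares, the pairs $(TLR(x,y),TRL(x,y))$ are all the complete feasible multi-allocations with at most two exchanges.

\medskip\noindent\textbf{Definition 1.} A pair $(x,y)$ is \emph{$\eps$-exact} if $|V_i(TLR(x,y))-\frac12|\le\eps$ for $i=1,2$.

\subsection{Computational model}
We use the queries of \cite{HIS,S}. Each is addressed to one agent $i$.
\begin{enumerate}
\item \textbf{Short knife.} An evaluation returns $V_{il}([x,y])$. A cut, given $l,x,p$, returns the least $y\ge x$ with $V_{il}([x,y])=p$. These are the Robertson--Webb queries on one layer.
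\item \textbf{Long knife.} An evaluation returns $V_i(LR(x))$. A cut, given $p$, returns the least $x$ with $V_i(LR(x))=p$.
\item \textbf{Pair of knives.} An evaluation returns $V_i(TLR(x,y))$. A cut, given $p$, returns a pair $(x,y)$ with $V_i(TLR(x,y))=p$.
\end{enumerate}
A cut query with no solution reports this. The choice of the pair is left open in \cite{S}. We take the least $y$ and then the least $x$, so our lower bound also covers protocols that must work for every valid answer. Protocols may query and output arbitrary real points, and only queries are counted.

\subsection{The difference curve}
Define $\gamma:[0,1]\to\mathbb R^2$ by $\gamma_i(x)=V_{i1}([0,x])-V_{i2}([0,x])$. Then
\begin{equation}\label{eq:chord}
V_i(TLR(x,y))=\tfrac12+\tfrac12\gamma_i(1)-\bigl(\gamma_i(y)-\gamma_i(x)\bigr).
\end{equation}
Thus $(x,y)$ is $\eps$-exact if and only if $\|\gamma(y)-\gamma(x)-\frac12\gamma(1)\|\le\eps$. All norms are maximum norms. Given $\gamma(1)$, a long cut asks when $\gamma_i$ first takes a given value, and a pair cut asks for the first interval on which $\gamma_i$ has a given increment.

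A \emph{walk} is a finite sequence of points in which consecutive points are equal or differ by a unit coordinate vector. Its \emph{length} is its number of steps.

\section{A lower bound for the pair of knives}\label{sec:lower}
We hide a sorted list in the curve $\gamma$, so that every solution reveals the last element of the list.

Fix integers $C\ge w\ge1$ and put $N=Cw$. A \emph{list} is a set $S\subseteq\{0,\dots,N-1\}$ that contains $0$ and whose consecutive elements differ by at most $2w^2$. A \emph{probe} at $k$ tells whether $k\in S$. If so, it also names the predecessor and the successor of $k$ in $S$, where they exist. The following lemma is a standard argument.

\begin{lemma}\label{lem:list}
If $C=w$, finding $\max S$ deterministically takes at least $w^2-1$ probes. If $C=w^3$, finding it with probability at least $2/3$ takes $\Omega(w^2)$ probes in expectation on some list.
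\end{lemma}
\begin{proof}
Let $C=w$. An adversary keeps a list $S$, initially $\{0\}$, and a set $U$ of undecided numbers larger than $\max S$, initially all the others. A probe in $U$ is answered negatively, and that number leaves $U$. A probe at $\max S$ is answered by moving $\min U$ into $S$ as its successor. The answer to any other probe is already determined. Each probe removes at most one number from $U$. While $U\ne\emptyset$, both $S$ and $S\cup\{\min U\}$ agree with all answers.

Let $C=w^3$ and $G=w^2$, with $w$ large. Divide the numbers into $G$ groups of $G$ consecutive numbers. Let $S$ consist of $0$ and an independent uniform element of each group after the first. Consider a deterministic algorithm with $q\le G/10$ probes, counting its output as a last probe. Call a probe lucky if it hits a nonzero element of $S$ that has not been named before.

Until a lucky probe occurs, the named elements form an initial segment of $S$ that grows by at most one element per probe. Each remaining element is uniform on the unprobed part of its group. So success requires a lucky probe, and its probability is at most $q/(G-q)\le1/9$. A randomized algorithm with at most $G/30$ expected probes, stopped after $G/10$, would succeed with probability at least $1/3$. Fixing its coins gives a contradiction.
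\end{proof}

\subsection{The construction}
Put $H=3w$. We colour the lattice points $(X,Y)$ with $0\le X<6C$ and $-2\le Y\le H+3$ red or blue. For $0\le c<C$, \emph{leg} $c$ consists of the columns $6c,\dots,6c+5$. The number $k=cw+j$, where $0\le j<w$, \emph{belongs} to leg $c$. A leg is \emph{occupied} if an element of $S$ belongs to it. Figure~\ref{fig:leg} gives the colours.

\begin{figure}[htbp]
\centering
\begin{tabular}{r|cccccc}
 & $6c$ & $6c+1$ & $6c+2$ & $6c+3$ & $6c+4$ & $6c+5$\\ \hline
row $H+3$ & b & b & b & b & b & b\\
row $H+2$ & $*$ & \textbf R & \textbf R & \textbf R & \textbf R & \textbf R\\
row $H+1$ & b & \textbf R & b & b & b & \textbf R\\
rows $1,\dots,H$ & b & \textbf R & b & \textbf R & b & \textbf R\\
row $0$ & \textbf R & \textbf R & b & \textbf R & b & \textbf R\\
row $-1$ & b & b & b & $\dagger$ & b & b\\
row $-2$ & \textbf R & \textbf R & \textbf R & \textbf R & \textbf R & \textbf R
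\end{tabular}
\caption{One leg (\textbf R is red, b is blue). If the leg is occupied, $*$ is blue and $\dagger$ is red. Otherwise $*$ is red and $\dagger$ is blue, and we call these two points \emph{bridges}.}\label{fig:leg}
\end{figure}

The colouring contains two tracks and two combs.
\begin{itemize}
\item In each leg, the \emph{red track} climbs column $6c+1$ from row $0$ to row $H+2$, runs right to column $6c+5$, descends to row $0$, and runs right into the next leg.
\item In each leg, the \emph{blue track} climbs column $6c+2$ from row $-1$ to row $H+1$, runs right to column $6c+4$, descends to row $-1$, and runs right into the next leg.
\item The \emph{red comb} is row $-2$ together with a tooth $\{6c+3\}\times[-2,H]$ in each occupied leg.
\item The \emph{blue comb} is row $H+3$ together with a tooth $\{6c\}\times[1,H+3]$ in each occupied leg.
\end{itemize}
For $k=cw+j<N$, define two \emph{checkpoints} and two \emph{gates}:
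\[
r_k=(6c+1,\,3j+1),\quad b_k=(6c+2,\,3j+1),\qquad g_k=(6c+2,\,3j+2),\quad g'_k=(6c+1,\,3j+3).
\]
Also let $r_N=(6C-1,H+2)$ and $b_N=(6C-1,-1)$. For each $k\in S$ we recolour $g_k$ red and $g'_k$ blue. Then $g_k$ joins the red track to the red comb and interrupts the blue track. Likewise, $g'_k$ joins the blue track to the blue comb and interrupts the red track.

For each $k<N$ we define a walk $R_k$ from $r_k$ to $r_{k+1}$ and a walk $B_k$ from $b_k$ to $b_{k+1}$. The one exception is that $B_0$ starts at $(0,H+3)$.

\medskip\noindent\textbf{Case 1: $k\notin S$.} Both walks follow their tracks. The only gates they meet are those of $k$, which are not recoloured.

\medskip\noindent\textbf{Case 2: $k\in S$, the red walk.} Suppose that $k$ has a successor $k^+$. The walk $R_k$ takes one step up and two steps right, through $g_k$, onto the red comb. It follows the comb to the right neighbour of $g_{k^+}$ and takes two steps left onto the red track. It then follows this track \emph{backwards} to $r_{k+1}$. In each leg strictly between the legs of $k+1$ and $k^+$, it stays in row $H+2$ and uses the bridge.

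These legs are unoccupied, so their bridges are red. On the way back the walk meets gates $g'_i$ only for $k<i<k^+$, and these are red. Hence all points of $R_k$ are red.

If $k=\max S$, then $R_k$ simply follows the red track. Its only blue point is $g'_k$.

\medskip\noindent\textbf{Case 3: $k\in S$, the blue walk.} Suppose that $k$ has a predecessor $k^-$. The walk $B_k$ follows the blue track \emph{backwards} from $b_k$ to the right neighbour of $g'_{k^-}$. In each leg strictly between the legs of $k^-$ and $k$, it stays in row $-1$ and uses the bridge. It then takes two steps left onto the blue comb. For $k=0$ this part is omitted, as the walk starts on the comb.

Next it follows the comb to the left neighbour of $g'_k$, takes two steps right onto the blue track, and follows the track forwards to $b_{k+1}$. The bridges used are blue, and the walk meets gates $g_i$ only for $k^-<i<k$. Hence all points of $B_k$ are blue.

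\medskip
Consecutive elements of $S$ are at most $2w+1$ legs apart, and a bridged leg costs six steps. So every $R_k$ and $B_k$ has length $O(w)$. We pad them with null steps to a common length that does not depend on $S$.

Now put $D=6C+3$ and $d=(D,0)$. The \emph{prologue} starts at $(-2,-2)$, moves alternately down and right, $2D$ times each, and retraces this staircase. It then moves along straight segments to $(-1,-2)$, $(-1,H+2)$, $(-1,0)$, $(1,0)$ and $r_0$. Define
\begin{align*}
R&:\ \text{the prologue, then } R_0,\dots,R_{N-1},\text{ then } (6C,H+2),\ (6C,H+3),\ (6C+1,H+3);\\
B&:\ (-2,H+3),\ (-1,H+3),\text{ then } B_0,\dots,B_{N-1},\text{ then } (6C,-1),\ (6C,-2),\ (6C+1,-2).
\end{align*}
The walk $B+d$ starts where $R$ ends. Let $\Gamma$ be $R$ followed by $B+d$, interpolated linearly. Its length $M=O(Nw)$ does not depend on $S$, and $\Gamma(M)-\Gamma(0)=2d$.

\begin{lemma}\label{lem:walk}
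The walk $\Gamma$ has the following properties.
\begin{enumerate}
\item[(i)] If $\Gamma$ visits two lattice points $P$ and $P+d$, then $P=g'_{\max S}$.
\item[(ii)] The interval $[0,M]$ is divided into fixed stages. The positions at the ends of the stages do not depend on $S$, and one probe determines $\Gamma$ on any stage.
\item[(iii)] For either coordinate of $\Gamma$, the first time at which it takes a given value does not depend on $S$. Neither does the first interval on which it has a given increment, where intervals are ordered by right end and then by left end. This includes the case that none exists.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Inside the coloured rectangle, $B$ is blue and $R$ is red except at $g'_{\max S}$. Outside it they are disjoint by their definitions. So $R\cap B\subseteq\{g'_{\max S}\}$.

A row below $-2$ contains at most two visited points, and these are adjacent. Hence $P$ and $P+d$ lie in a row $Y\ge-2$. In these rows, each of $R$ and $B$ lies between the columns $-2$ and $6C+1$, which are $D$ apart. Each meets these two columns only at its two end points, which lie in different rows. So $P$ and $P+d$ are not both on $R$, and not both on $B+d$. If $P\in B+d$, then $P+d$ is too far right to be on $R$. Therefore $P\in R\cap B$.

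(ii) The stages are the walks $R_k$ and $B_k+d$ and the fixed parts. The probe at $k$ determines $R_k$ and $B_k$.

(iii) The first coordinate stays in $[-2,2D-2]$, and the prologue traverses this range in both directions. So every value and increment that occurs already occurs in the prologue.

The second coordinate stays in $[-2-2D,H+3]$. The prologue attains all values up to $H+2$ and all increments in $[-2D,2D+H+4]$. No decrease exceeds $2D$, because after the staircase $Y\ge-2$, and $H+5\le2D$. A larger value or increment requires $Y>H+2$. This first happens on the fixed step from $(6C,H+2)$ to $(6C,H+3)$. Each remaining value is first taken on this step. For each remaining increment, the first interval runs from the first visit to row $-2-2D$ to a fixed time in this step.
\end{proof}

\subsection{The lower bound}
\begin{theorem}\label{thm:lower}
Every deterministic protocol that finds an $\eps$-exact pair with short, long and pair queries makes $\Omega(\eps^{-2/3})$ queries on some instance. Every randomized protocol with success probability at least $2/3$ makes $\Omega(\eps^{-2/5})$ queries in expectation on some instance. Both bounds hold for piecewise constant densities with values in $\{\frac14,\frac12,\frac34\}$.
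\end{theorem}
\begin{proof}
Given a list $S$, define
\[
\gamma(x)=\frac{\Gamma(Mx)-\Gamma(0)}{2M},\qquad v_{i1}=\frac{1+\gamma_i'}2,\qquad v_{i2}=\frac{1-\gamma_i'}2 .
\]
Since $\gamma_i'\in\{0,\pm\frac12\}$, these are normalized densities of the stated form, and $\gamma$ is their difference curve.

Each query can be answered with two probes. An evaluation needs $\gamma$ at no more than two points besides the known $\gamma(1)$. For a short cut, one probe gives $V_{il}([0,x])$ at the starting point. The function $y\mapsto V_{il}([0,y])=(y\pm\gamma_i(y))/2$ is strictly increasing, and its values at the ends of the stages are known. So we know which stage contains the answer, and a second probe finds it. Long cuts and pair cuts need no probe, by \eqref{eq:chord} and Lemma~\ref{lem:walk}(iii).

Let $\eps<1/(2M)$ and let $(x,y)$ be $\eps$-exact. Then $\|\Gamma(My)-d-\Gamma(Mx)\|<1$. Two lattice steps at distance less than $1$ share a lattice point. By Lemma~\ref{lem:walk}(i), the step taken at time $Mx$ therefore has $g'_{\max S}$ as an endpoint. One more probe reveals this step. No step contains two of the points $g'_k$, so we learn $\max S$.

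A protocol with $q$ queries thus finds $\max S$ with $2q+1$ probes. For $C=w$ we have $M=O(w^3)$, so we may take $w=\Theta(\eps^{-1/3})$. For $C=w^3$ we have $M=O(w^5)$, so we may take $w=\Theta(\eps^{-1/5})$. Lemma~\ref{lem:list} gives both bounds.
\end{proof}

In particular, no bounded number of these queries finds the exact division of \cite{S}. The construction also applies to an ordinary cake.

\begin{corollary}\label{cor:three}
Suppose that a single-layered cake must be divided by at most three cuts into two shares, each worth $\frac12\pm\eps$ to each of three additive agents. This takes $\Omega(\eps^{-2/3})$ Robertson--Webb queries deterministically, and $\Omega(\eps^{-2/5})$ with randomization.
\end{corollary}
\begin{proof}
Take the cake $[0,3]$ and the curve $\gamma$ above. Agent $0$ has density $1$. Agent $i\in\{1,2\}$ has density $1+\gamma_i'$ on $[0,1]$ and $1$ elsewhere. Normalize by the totals, which are at most $7/2$ and do not depend on $S$. As before, two probes answer any query.

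Let $\sigma=\pm1$ indicate the two shares of a solution. The integral of $\sigma$ against each unnormalized density is at most $7\eps$ in absolute value. If $\eps<1/7$, agent $0$ forces a cut in $(1,3)$. So, up to sign, $\sigma$ restricted to $[0,1]$ equals $-1$ on an interval $[x,y]$ and $+1$ elsewhere. Subtracting the integral of agent $0$ from that of agent $i$ gives
$|\gamma_i(1)-2(\gamma_i(y)-\gamma_i(x))|\le14\eps$.
Hence $(x,y)$ is $7\eps$-exact for the two-layered instance, and it reveals $\max S$ when $7\eps<1/(2M)$.
\end{proof}

\section{A matching upper bound}\label{sec:upper}
In the construction above, about $w^2$ checkpoints lie within distance $O(w)$ of a given point. A protocol can always arrange that there are no more than this, because a curve that returns to a point can be shortened. We make this idea precise with a parity count.

\subsection{Discretization}
Let $\delta=\eps/7$. For each of the four measures $V_{il}$, imagine a \emph{mark} at the least point where $V_{il}([0,x])$ equals $\delta,2\delta,\dots$. Order all marks from left to right, breaking ties by a fixed order of the measures. Let $x_t$ be the position of the $t$-th mark, with $x_0=0$.

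Read a mark of $V_{i1}$ as the step $+e_i$ and a mark of $V_{i2}$ as the step $-e_i$. This defines a walk $\Gamma$ starting at $0$. Append at most two steps, placed at $x=1$, so that both coordinates of its end point are odd. Its length is $M=O(1/\eps)$, and
\[
d=\Gamma(M)/2\ \in\ \Lambda:=(\Z+\tfrac12)^2 .
\]
We have $\|\delta\Gamma(t)-\gamma(x_t)\|\le2\delta$ for all $t$, and $\|\delta\Gamma(M)-\gamma(1)\|\le2\delta$. It therefore suffices to find
\begin{equation}\label{eq:goal}
s\le t\quad\text{with}\quad\|\Gamma(t)-\Gamma(s)-d\|\le2,
\end{equation}
for then $(x_s,x_t)$ is $7\delta$-exact.

A time $t$ is \emph{known} if we know how many of the first $t$ marks come from each measure. A \emph{block} is a time interval with known ends. Four evaluations give the number of marks of each measure. We start with one block containing all marks and one block for each appended step.

\begin{lemma}\label{lem:split}
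With $O(1)$ short queries, a block of length $\ell\ge2$ can be split into two blocks of length at least $\ell/16$. Consequently, for $r\ge1$, blocks of total length $\ell$ can be split into blocks of length at most $r$ with $O(\ell/r)$ queries.
\end{lemma}
\begin{proof}
Let the block be $[t,t']$. Some measure has $c\ge\ell/4$ marks in it. Locate the $\lceil c/2\rceil$-th of them by a cut query. For each other measure, an evaluation counts its marks up to this position, and a cut query detects a tie. So the time $u$ of the chosen mark becomes known, as does $u-1$. Both $u-t$ and $t'-u+1$ are at least $\ell/8$. Split at $u$ if $t'-u\ge\ell/16$, and at $u-1$ otherwise.

For the second claim, keep splitting blocks longer than $r$. Every new block is longer than $r/16$.
\end{proof}

\subsection{Routes and their indices}
For a walk $W$ in $\Lambda$, let $\omega(W)\in\Z/2$ count the steps that cross the positive horizontal half-axis. Two facts are immediate.
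\begin{enumerate}
\item[(F1)] If $W$ stays on one side of a coordinate axis, then $\omega(W)$ is determined by that side and the ends of $W$. It is $0$ if $W$ is closed.
\item[(F2)] $\omega(W)+\omega(-W)=1$ if and only if the ends of $W$ lie on opposite sides of the horizontal axis.
\end{enumerate}
A \emph{route} is a nonempty sequence of non-overlapping blocks in increasing order of time, each starting at the lattice point where the previous one ends. We regard it as a walk. For a route $P$ from $a$ to $a'$, and a later route $Q$ from $b$ to $b'$, define
\begin{align*}
\tau(P)&=\omega(P-a-d)+\omega(a'-d-P),\\
\rho(P,Q)&=\omega(Q-a-d)+\omega(Q-a'-d)+\omega(b-d-P)+\omega(b'-d-P).
\end{align*}
Cancelling terms that occur twice gives
\begin{equation}\label{eq:add}
\begin{gathered}
\tau(P_1P_2)=\tau(P_1)+\tau(P_2)+\rho(P_1,P_2),\\
\rho(P_1P_2,Q)=\rho(P_1,Q)+\rho(P_2,Q),\qquad \rho(P,Q_1Q_2)=\rho(P,Q_1)+\rho(P,Q_2).
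\end{gathered}
\end{equation}
By (F2), every route $P$ from $0$ to $2d$ has $\tau(P)=1$.

A block is \emph{resolved at} $z\in\Lambda$ if its length is $1$ or is less than the distance from its starting point to $z$. Its sub-blocks are then resolved as well. A route is resolved at $z$ if all its blocks are. By (F1), we can then compute $\omega(P-z)$ and $\omega(z-P)$ without queries, for the route and for any consecutive part $P$ of it.

The next lemma is the source of the exponent $2/3$.

\begin{lemma}\label{lem:erase}
Let $P$ be a route of length $\ell$ that is resolved at every point of a set $Z\subseteq\Lambda$, where $|Z|\le2$. Let $z^*\in\Lambda$. With $O(\ell^{2/3})$ short queries, we can split and delete blocks so that $P$ becomes resolved at $z^*$ too. This changes neither the ends of $P$ nor the values $\omega(P-z)$ and $\omega(z-P)$ for $z\in Z$.
\end{lemma}
\begin{proof}
Label each block by its starting point and by the values $\omega(P'-z)$, $z\in Z$, where $P'$ is the part of the route before it. Labels cost no queries. If two blocks have the same label, we may delete the first of them and everything between them. The deleted walk $W$ is closed and has $\omega(W-z)=0$ for $z\in Z$. By (F2), also $\omega(z-W)=0$. So deletion preserves all the required values.

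Let $r_0$ be the least power of two with $r_0\ge\ell^{1/3}$. Split $P$ into blocks of length at most $r_0$, using $O(\ell^{2/3})$ queries. We perform a round for each $r=r_0,r_0/2,\dots,2$. At its start, every block unresolved at $z^*$ has length at most $r$.

In the round, first delete until all labels are distinct. An unresolved block starts within distance $r$ of $z^*$, hence at one of $4r^2$ lattice points. Each point carries at most four labels, so at most $16r^2$ blocks are unresolved. Split these into blocks of length at most $r/2$, using $O(r^2)$ queries.

After the last round every block is resolved. The rounds cost $O(r_0^2)=O(\ell^{2/3})$ queries in total.
\end{proof}

\begin{theorem}\label{thm:upper}
For arbitrary densities, an $\eps$-exact pair can be found deterministically with $O(\eps^{-2/3})$ short queries.
\end{theorem}
\begin{proof}
We maintain either a route $P$ with $\tau(P)=1$, or two routes with $\rho(P,Q)=1$. Each route has two \emph{poles}, at which it is kept resolved. In the first situation, the poles of $P$ are $a+d$ and $a'-d$. In the second, those of $P$ are $b-d$ and $b'-d$, and those of $Q$ are $a+d$ and $a'+d$. We begin by applying Lemma~\ref{lem:erase} to the whole walk with $Z=\emptyset$ and $z^*=d$. The result goes from $0$ to $2d$, so its value of $\tau$ is $1$.

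Suppose that a longest current route has length $\ell\ge2$. With $O(1)$ queries, split it into blocks of length at most $\max(1,\ell/3)$. Cut it between two blocks into two routes of length at most $2\ell/3$, and let $c$ be the lattice point at the cut.

\medskip\noindent\textbf{Case 1: there is one route, $P=P_1P_2$.} Apply Lemma~\ref{lem:erase} to $P_1$ with $z^*=c-d$ and to $P_2$ with $z^*=c+d$. In both applications let $Z$ be the set of poles of $P$, so that $\tau(P_1P_2)$ remains $1$. Now $\tau(P_1)$, $\tau(P_2)$ and $\rho(P_1,P_2)$ can all be computed. By \eqref{eq:add}, one of them is $1$, and we continue with it.

\medskip\noindent\textbf{Case 2: there are two routes.} If $P$ was cut, apply Lemma~\ref{lem:erase} to $Q$ with $z^*=c+d$. If $Q$ was cut, apply it to $P$ with $z^*=c-d$. Let $Z$ be the set of poles of the route being changed, so that $\rho(P,Q)$ remains $1$. Compute $\rho$ for the two new pairs, and continue with the one whose value is $1$.

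\medskip
In both cases the new routes are resolved at their poles. A step costs $O(\ell^{2/3})$ queries. It multiplies the total length by at most $5/6$, except for the single passage from one route to two, which does not increase it. The total cost is a geometric sum, bounded by $O(M^{2/3})$.

At the end all routes have length $1$. A single step has $\tau=0$, so we hold two routes. Then $\rho(P,Q)=1$ is the value of $\omega$ on a closed walk of length $4$ through $b-a-d$. By (F1), this walk meets both sides of each axis, so $\|b-a-d\|\le2$. The starting times of $P$ and $Q$ satisfy \eqref{eq:goal}.
\end{proof}

\section{Exact division with an anchored knife}\label{sec:anchored}
\noindent\textbf{Computational model.} An \emph{anchored cut query}, given $x$ and $p$, returns the least $y\ge x$ with $V_i(TLR(x,y))=p$, or reports that none exists. The long cut query is equivalent to the case $x=0$.

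It is essential that the answer is the \emph{first} stop. Suppose instead that the query is given an interval on which $V_i(TLR(x,\cdot))-p$ changes sign, and may return any root in it. In the instances of Section~\ref{sec:lower}, the known ends of the stages then identify a stage that contains a root. So $O(1)$ probes answer the query, and Theorem~\ref{thm:lower} still holds.

\begin{theorem}\label{thm:anchored}
For arbitrary densities, an $\eps$-exact pair can be found deterministically with $O(\log^4(1/\eps))$ short queries and anchored cut queries. Only one agent needs to answer anchored queries.
\end{theorem}
\begin{proof}
\textbf{Step 1: a walk with height tests.} Take the marks of Section~\ref{sec:upper}, with $\delta$ a small enough constant multiple of $\eps$. Let the point following the last mark be $1$. Replace the second coordinate of $\Gamma(t)$ by
\[
\Bigl\lfloor\delta^{-1}\max_{x_t\le x\le x_{t+1}}\gamma_2(x)\Bigr\rfloor .
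\]
On each such interval $\gamma_2$ varies by at most $\delta$. Hence consecutive values differ by at most $1$, and each is within $1$ of $\gamma_2(x_t)/\delta$. Perform every move as a horizontal step followed by a vertical step, and append at most two steps to correct the parity. We obtain a new walk $\Gamma$ of length $M=O(1/\eps)$ with $d=(\Gamma(M)-\Gamma(0))/2\in\Lambda$. It approximates $\gamma/\delta$ within a constant, so it again suffices to solve \eqref{eq:goal}. Write $h(t)$ for its second coordinate.

By Lemma~\ref{lem:split}, any mark can be located from its time with $O(\log M)$ queries. By \eqref{eq:chord}, an anchored query and $O(1)$ evaluations decide whether $\gamma_2$ reaches a given level on a given interval. So $O(\log M)$ queries suffice to find any point $\Gamma(t)$. They also suffice to \emph{test} whether $h$ is at least a given value somewhere in a given time interval.

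Reversing time if necessary, assume $d_2>0$. Extend the walk to all of $\Z$ by $\Gamma(t+M)=\Gamma(t)+2d$. The maximum of $h$ on a time interval is attained within its last $M$ times, so tests remain available. Define $F:\Z^2\to\Lambda$ by
\[
F(s,t)=\begin{cases}-d&\text{if }t\le s,\\ \Gamma(t)-\Gamma(s)-d&\text{if }s\le t\le s+M,\\ d&\text{if }t\ge s+M.\end{cases}
\]
This map takes grid paths to walks, and $F(t,s+M)=-F(s,t)$. The \emph{index} of a grid rectangle is $\omega$ of the image of its boundary. It is additive under subdivision.

A unit square of index $1$ has a corner with $s\le t\le s+M$, since $F$ is not constant on it. At this corner $\|F\|\le2$, by (F1). Shift $s$ and $t$ by the same multiple of $M$ so that $0\le s<M$. If $t>M$, replace $(s,t)$ by $(t-M,s)$. This solves \eqref{eq:goal}. It remains to find such a square.

\medskip\noindent\textbf{Step 2: rectangles whose index is easy to compute.} Give column $s$ the \emph{height} $h(s)+d_2$, and row $t$ the height $h(t)$. Column heights lie in $\Z+\frac12$ and row heights in $\Z$. An edge on which $F$ is not constant lies in the strip $s\le t\le s+M$. There the second coordinate of $F$ is the row height minus the column height. So an edge contributes to $\omega$ only if this difference changes sign along it.

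For $\theta\in\frac12\Z$, call a rectangle a \emph{basin at level} $\theta$ if two conditions hold. All its interior rows and columns have height at most $\theta$. Each side either has height at least $\theta$, or $F$ is constant on it. Only the first and last edge of each side of a basin can contribute to $\omega$. Its index is therefore computed from $O(1)$ points of $\Gamma$.

\medskip\noindent\textbf{Step 3: a first basin of index $1$.} Let $s_\theta$ and $t_\theta$ be the first column and the first row of height at least $\theta$. Consider the quadrant $(-\infty,s_\theta]\times(-\infty,t_\theta]$, and let $I(\theta)$ be $\omega$ of the image of its boundary. This image runs from $d$ to $-d$, and only the two edges at the corner can contribute.

We have $s_{\theta+d_2}=t_\theta$ and $t_{\theta+d_2}=s_\theta+M$. So the map $(s,t)\mapsto(t,s+M)$ takes the quadrant for $\theta$ to the quadrant for $\theta+d_2$. It negates $F$, and (F2) gives $I(0)\ne I(d_2)$. Binary search finds $\theta$ with $I(\theta)\ne I(\theta+\frac12)$.

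Lines of height exactly $\theta$ are all parallel, so these two quadrants differ by a half-infinite strip. Truncate that strip where $F$ has become constant. The result is a basin at level $\theta$ with index $1$. Since $h(t+M)\ge h(t)+1$, all coordinates and heights involved can be taken to be $O(M^2)$ in absolute value.

\medskip\noindent\textbf{Step 4: halving a basin.} Let $W$ be a basin at level $\theta$ with index $1$, and let $K$ be a central unit square of $W$. If $K$ has index $1$, we stop. Otherwise, for $\lambda\in\frac12\Z$, cut $W$ along all interior lines of height at least $\lambda$, and let $W_\lambda$ be the cell containing $K$. For $\lambda\le\theta$, this is a basin at level $\lambda$. Moreover $W_{\theta+1/2}=W$, while $W_\lambda=K$ for sufficiently low $\lambda$.

Binary search finds $\lambda\le\theta$ such that $W_\lambda$ has index $0$ and $W_{\lambda+1/2}$ has index $1$. Lines of height exactly $\lambda$ are parallel, so these rectangles differ by at most two rectangles, one on each side of $K$. Each is a basin at level $\lambda$ with at most half the area of $W$. One of them has index $1$, and we continue with it.

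There are $O(\log M)$ halvings, and each examines $O(\log M)$ levels. For each level, the four sides of $W_\lambda$ are found by binary search with $O(\log M)$ tests. Each test costs $O(\log M)$ queries. Step 3 costs no more than one halving, so the total is $O(\log^4M)$.
\end{proof}

\section{Discussion}\label{sec:discussion}
In the model of \cite{S}, approximating the exact division with two exchanges takes $\Theta(\eps^{-2/3})$ deterministic queries. Long and pair queries improve on short queries by at most a constant factor, whereas anchored queries give an exponential improvement.

The construction also bears on the crossing problem of \cite{ADD,HMR}. With the staircase removed, $R$ and $B$ join opposite corners of a rectangle and meet only at $g'_{\max S}$. So finding a common point of two such walks of length at most $M$ takes $\Omega(M^{2/3})$ deterministic position queries.

Three questions remain.
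\begin{itemize}
\item \textbf{Randomized protocols.} Our bounds place the randomized exponent between $2/5$ and $2/3$. We have not determined it.
\item \textbf{More knives.} Our lower bound concerns two exchanges. With $O(\log(1/\eps))$ exchanges, one can apply the efficient splitting algorithm of Alon and Graur \cite{AG} to the four measures $V_{il}$. What is the query complexity with three exchanges?
\item \textbf{Three agents on one layer.} Corollary~\ref{cor:three} leaves a gap between $\eps^{-2/3}$ and $\eps^{-1}$ for deterministic consensus halving with three cuts.
\end{itemize}

\end{document}
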